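# Early alignment as a rank-one effect: an elementary proof of maximal centered neural feature correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

In trained neural networks, the Gram matrix of a layer's weights tends to resemble the average gradient outer product of the network. Beaglehole, Mitliagkas and Agarwala showed that, for wide two-layer networks on high-dimensional spherical data, the centered versions of these matrices are asymptotically perfectly correlated at the start of training. Their proof rests on the linearization theory of random kernel matrices. We give a short proof that does without this theory. A one-line bound on the kernel function places the normalized kernel matrix close to a rank-one projector in Frobenius norm, and both centered matrices then point along the same rank-one matrix. The argument gives almost sure convergence at rate $\widetilde O(1/d)$ in dimension $d$, covers every polynomial sample size $n\ge d$, and needs no smoothness assumption on the kernel.

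## 1 Introduction

A basic question about neural networks is how their weights come to reflect the task they are trained on. Radhakrishnan et al. [1] proposed an answer called the *neural feature ansatz*: after training, the Gram matrix of each weight matrix, or *neural feature matrix* (NFM), is nearly proportional to the *average gradient outer product* (AGOP) with respect to that layer's input. Later work has studied this relation through first-order optimality conditions [2], in deep linear networks [3], and through commutator identities [4].

Beaglehole, Mitliagkas and Agarwala [5] asked how the correlation first arises. They replaced the weights by their displacement from initialization, which gives the *centered neural feature correlation* (C-NFC). Their main result, the Maximum C-NFC theorem, concerns uniform data on a high-dimensional sphere. It says that the first non-vanishing time derivatives of the centered NFM and AGOP have correlation tending to $1$.

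To our knowledge, theirs is the only proof of this theorem in the literature. It starts from an operator-norm approximation of the kernel matrix by a constant matrix, a Gram matrix and a multiple of the identity, a substantial result of random matrix theory [6, 7]. It then expands the correlation into ten traces and compares their orders, using concentration for a sample covariance and for a vector mean. The constant part of the kernel turns out to dominate. A closely related effect was found earlier by Ba et al. [8]: when sample size, dimension and width are proportional, the first gradient step is nearly rank one in operator norm.

We take the dominance of the constant term from these works and show that it has a much cheaper proof. Gebelein's classical inequality [9] bounds each entry of the non-constant part of the kernel, diagonal included, by a multiple of the corresponding inner product. Entrywise bounds pass directly to the Frobenius norm, which is the norm that defines the correlation. This removes both the linearization and the trace expansion. Section 2 recalls the objects involved, Section 3 proves the kernel bound and states the theorem, and Appendix A completes the proof. Beyond elementary probability and linear algebra, we quote only the basic orthogonality properties of Hermite polynomials.

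## 2 Alignment between the centered NFM and AGOP

### 2.1 Preliminaries

Consider a network $f(x)=a^\top\phi(Wx)$, where $a\in\mathbb R^k$ and $W\in\mathbb R^{k\times d}$ has rows $w_1,\dots,w_k$. The inputs $x_1,\dots,x_n$ are the rows of $X\in\mathbb R^{n\times d}$, the labels form $y\in\mathbb R^n$, and $Y=\operatorname{diag}(y)$.

Let $J\in\mathbb R^{n\times k}$ hold the derivatives of the outputs with respect to the pre-activations, so that $J_{is}=a_s\phi'(\langle w_s,x_i\rangle)$. In the terminology of [5], $\mathcal K=JJ^\top$ is the *pre-activation tangent kernel* (PTK) matrix and $K=J^\top J$ is its feature covariance. The NFM is $W^\top W$ and the AGOP is $\frac1n W^\top KW$. With $\bar W=W_t-W_0$, their centered versions are $\bar W^\top\bar W$ and, up to scale, $\bar W^\top K\bar W$. The C-NFC is the correlation of these two matrices, where

$$
\rho(A,B)=\frac{\operatorname{tr}(A^\top B)}{\|A\|_F\,\|B\|_F}.
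$$

Thus $\rho$ is the cosine of an angle, and positive rescaling of either argument leaves it unchanged.

### 2.2 Derivatives at initialization

We train by gradient flow on the loss $\frac12\sum_i(f(x_i)-y_i)^2$. As in [5], the initial outputs are zero, which is arranged by subtracting a frozen copy of the network or by letting the initialization scale vanish. The following identity is from [5], and we derive it for completeness.

**Proposition 1 (Initial derivatives).** *At $t=0$,*

$$
D_1:=\frac{\mathrm d^2}{\mathrm dt^2}\big(\bar W^\top\bar W\big)=2X^\top Y\mathcal KYX,
\qquad
D_2:=\frac{\mathrm d^2}{\mathrm dt^2}\big(\bar W^\top K\bar W\big)=2X^\top Y\mathcal K^2YX.
$$

*Proof.* The outputs vanish, so $\dot W=J^\top YX$. Since $\bar W=0$, the product rule leaves only $D_1=2\dot W^\top\dot W$ and $D_2=2\dot W^\top K\dot W$. Now use $JJ^\top=\mathcal K$ and $JKJ^\top=\mathcal K^2$. ∎

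## 3 A rank-one approximation gives maximum C-NFC

### 3.1 The PTK matrix is nearly a projector

**Network setup.** All inputs have norm $\sqrt d$. The initial weights are independent centered Gaussians, with one variance per layer. Following [5], we send the width to infinity first. Up to an irrelevant positive factor, the PTK matrix then has entries

$$
\mathcal K_{ij}=\mathbb E_{a,w}\big[a^2\,\phi'(\langle w,x_i\rangle)\,\phi'(\langle w,x_j\rangle)\big]=h_d\big(\langle x_i,x_j\rangle/d\big),
$$

where $(a,w)$ are the weights of one neuron. From now on, $D_1$ and $D_2$ are the expressions of Proposition 1 evaluated at this $\mathcal K$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and we repeatedly use $\|AB\|_F\le\|A\|\,\|B\|_F$. The matrix $P=\frac1n\mathbf 1\mathbf 1^\top$ is the orthogonal projector onto the all-ones vector. Asymptotic notation refers to $d\to\infty$.

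**Proposition 2 (Rank-one approximation).** *Suppose $h_d(0)>0$ and $\kappa_d:=h_d(1)/h_d(0)<\infty$. For every $X$ with rows of norm $\sqrt d$,*

$$
\Big\|\frac{\mathcal K}{n\,h_d(0)}-P\Big\|_F\le\kappa_d\,\frac{\|X\|}{\sqrt{nd}}.
$$

*Proof.* The normalized Hermite polynomials $H_0,H_1,\dots$ form an orthonormal basis of $L^2$ of the standard Gaussian measure. If $U,V$ are jointly Gaussian and standard with correlation $s$, then $\mathbb E[H_j(U)H_l(V)]=\delta_{jl}s^j$ [10, §11.2].

Let $\sigma^2$ be the variance of $\langle w,x_i\rangle$, and expand $(\mathbb Ea^2)^{1/2}\phi'(\sigma z)=\sum_jb_jH_j(z)$. Then $h_d(s)=\sum_jb_j^2s^j$, so

$$
|h_d(s)-h_d(0)|\le h_d(1)\,|s|\qquad\text{for }|s|\le1. \tag{1}
$$

Applying (1) to every entry bounds the norm in question by

$$
\frac{\kappa_d}{nd}\,\|XX^\top\|_F\le\frac{\kappa_d}{nd}\,\|X\|\,\|X\|_F,
$$

and $\|X\|_F=\sqrt{nd}$. ∎

Inequality (1) is a case of Gebelein's inequality [9]. The Hermite expansion behind it is a standard tool for neural kernels [11].

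### 3.2 Maximum C-NFC for spherical data

**Data setup.** The inputs are independent and uniform on the sphere of radius $\sqrt d$. The labels are $y_i=f^*(x_i)$, where the target $f^*$ may depend on $d$ and takes values in $[-d,d]$. The two conditions on the target are those of [5].

**Assumption 1 (Polylogarithmic labels).** There is an integer $\ell\ge0$ such that, for every $\delta>0$ and some constant $C_\delta$,

$$
\Pr\big(|f^*(x)|>C_\delta\log^\ell d\big)=O(d^{-1-\delta}).
$$

**Assumption 2 (Linear signal).** $\mu:=\|\mathbb E[f^*(x)\,x]\|=\Omega(1)$.

For the kernel we need only the following.

**Assumption 3 (Non-negligible constant term).** $h_d(0)>0$ and $\kappa_d=O(1)$.

This holds in the setting of [5]. There $h_d(0)$ has a positive limit, and the diagonal value is a finite constant $h(1)$. The latter condition is implicit in their statement and is used in their expansion of $\mathcal K$. Appendix B shows that some such condition is necessary. Their remaining hypotheses, on $h_d'$ and $h_d''$, are not needed here.

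**Theorem 3 (Maximum C-NFC).** *Suppose Assumptions 1–3 hold and $d\le n\le d^q$ for a fixed $q\ge1$. Then, almost surely as $d\to\infty$,*

$$
\rho\left(\frac{\mathrm d^2}{\mathrm dt^2}\big(\bar W^\top\bar W\big),\ \frac{\mathrm d^2}{\mathrm dt^2}\big(\bar W^\top K\bar W\big)\right)\Bigg|_{t=0}
=1-O\left(\frac{\log^{4\ell}d}{d}\right).
$$

The range $\omega(d\log^{2\ell+1}d)\le n\le o(d^{2-\delta})$ of [5] is contained in the case $q=2$, so Theorem 3 includes their theorem. The datasets for different $d$ may be coupled in any way.

The reason is that a projector equals its own square. By Proposition 2, both $\mathcal K$ and $\mathcal K^2$ are close to $P$ after normalization, so both derivatives point along $X^\top yy^\top X$. Appendix A gives the full proof.

## 4 Discussion

**Comparison with the original argument.** Linearization identifies $\mathcal K$ up to an error of operator norm $o(1)$. The constant term has norm of order $n$, so the much cruder Frobenius error $O(n/\sqrt d)$ is enough. We also need no convergence of the sample covariance or of $X^\top y/n$, only an upper bound on the norm of the first and a lower bound on the norm of the second. As written, the proof in [5] takes $n=\widetilde\Theta(d)$ and works on events of probability $1-o(1)$. Our estimates cover the whole stated range, and their failure probabilities are summable.

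**Other activations.** If the activation and the pre-activation variance $\sigma^2$ are fixed, Assumption 3 asks only that $\phi'(\sigma U)$ have finite variance and non-zero mean for standard Gaussian $U$. For example, ReLU has $\kappa_d=2$ and is covered, although its kernel is not differentiable at $\pm1$.

**Scope of the result.** The proof shows that the two derivatives agree because each is dominated by the same single direction. It does not address their weaker eigendirections or later training times.

## Appendix A: Proof of the main theorem

Let $m=X^\top y/n$. Using Assumption 1 with $\delta=q+4$, fix $L=O(\log^\ell d)$ such that $L\ge1$ and $\Pr(|f^*(x)|>L)=O(d^{-q-5})$.

*Proof of Theorem 3.* By Lemma 4 below and the Borel–Cantelli lemma, almost surely for all large $d$,

$$
\max_i|y_i|\le L,\qquad \|X\|\le7\sqrt n,\qquad \|m\|\ge\mu/2. \tag{2}
$$

Write $M=\mathcal K/(n\,h_d(0))=P+E$. Proposition 2 gives $\|E\|_F=O(d^{-1/2})$. Since $M^2-P=PE+EP+E^2$, we also have $\|M^2-P\|_F=O(d^{-1/2})$.

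Set $Z=YX/\sqrt n$, so that $\|Z\|\le7L$ and $Z^\top PZ=mm^\top$. For $j=1,2$, Proposition 1 shows that $D_j$ is a positive multiple of $A_j:=Z^\top M^jZ$, and

$$
\frac{\|A_j-mm^\top\|_F}{\|mm^\top\|_F}\le\frac{\|Z\|^2\,\|M^j-P\|_F}{\|m\|^2}=O\left(\frac{L^2}{\sqrt d}\right).
$$

A vector within distance $\eta\|v\|$ of $v\ne0$, where $\eta<1$, makes an angle of at most $\arcsin\eta$ with $v$. Hence $D_1$ and $D_2$ each make an angle $O(L^2/\sqrt d)$ with $mm^\top$, and so with each other. Taking the cosine gives $\rho(D_1,D_2)=1-O(L^4/d)$. ∎

It remains to check (2), which concerns the data alone. We use the standard net argument [12, Ch. 4] and the fourth-moment bound from Cantelli's proof of the strong law.

**Lemma 4.** *The three bounds in (2) hold with probability $1-O(L^4/d^2)$.*

*Proof.* A standard Gaussian vector can be written as $rx$, where $x$ is uniform on the sphere of radius $\sqrt d$ and $r$ is independent of $x$ with $\mathbb Er^2=1$. Jensen's inequality in $r^2$ therefore bounds the following expectations by their Gaussian values, for every unit vector $v$:

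$$
\mathbb E\langle v,x\rangle^4\le3,\qquad \mathbb E\,e^{\langle v,x\rangle^2/4}\le\sqrt2. \tag{3}
$$

*First bound.* By a union bound, it fails with probability $O(n\,d^{-q-5})=O(d^{-5})$.

*Second bound.* A maximal $\frac12$-separated set $\mathcal N$ of unit vectors has at most $5^d$ points, by comparing volumes. By maximality, $\|X\|\le\max_{v\in\mathcal N}\|Xv\|+\frac12\|X\|$. So if $\|X\|>7\sqrt n$, then $\|Xv\|^2>12n$ for some $v\in\mathcal N$. By (3) and Markov's inequality, this has probability at most $5^d\,2^{n/2}e^{-3n}\le e^{-n}$, since $d\le n$ and $5\sqrt2<e^2$.

*Third bound.* Let $u=\mathbb E[f^*(x)x]/\mu$ and $\xi_i=y_i\langle u,x_i\rangle$. The $\xi_i$ are i.i.d. with mean $\mu$, and their average is $\langle u,m\rangle\le\|m\|$. Since $|\xi_1|\le d^{3/2}$, (3) gives

$$
\mathbb E\xi_1^4\le3L^4+d^6\Pr(|y_1|>L)=O(L^4).
$$

Expanding the fourth power gives $\mathbb E\big(\sum_i(\xi_i-\mu)\big)^4\le3n^2\,\mathbb E(\xi_1-\mu)^4=O(n^2L^4)$. By Markov's inequality and Assumption 2,

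$$
\Pr\big(\langle u,m\rangle<\mu/2\big)=O\left(\frac{L^4}{\mu^4n^2}\right)=O\left(\frac{L^4}{d^2}\right).\qquad∎
$$

## Appendix B: The diagonal of the kernel must be controlled

This appendix is not used in the proof. It shows that when the kernel may vary with $d$, conditions on $h_d(0)$, $h_d'(0)$ and $h_d''(0)$ alone do not suffice.

Let $d\le n\le d^q$, and let $f^*(x)$ be the sign of the first coordinate. Assumption 1 holds with $\ell=0$, and $\mu\ge1/\sqrt3$ by (3) and Hölder's inequality. Take

$$
h_d(s)=1+s+s^2+\lambda s^p,\qquad \lambda=n/\sqrt d,\quad p\ge3.
$$

This is the PTK of a suitably rescaled activation with derivative $H_0+H_1+H_2+\sqrt\lambda\,H_p$. Its value and first two derivatives at $0$ are $1$, $1$ and $2$.

Almost surely $|\langle x_i,x_j\rangle|<d$ for $i\ne j$. We can therefore choose $p=p(d)$ so large that, with probability at least $1-d^{-2}$, the term $\lambda s^p$ changes each off-diagonal entry of $\mathcal K$ by at most $1/d$. On this event and (2), Proposition 2 applied to $1+s+s^2$ gives

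$$
M=P+d^{-1/2}I+E,\qquad\|E\|_F=O(d^{-1/2}).
$$

The matrix $S=Z^\top Z=X^\top X/n$ has trace $d$ and operator norm at most $49$, so $\sqrt d\le\|S\|_F\le49\sqrt d$. With errors measured in Frobenius norm,

$$
A_1=mm^\top+S/\sqrt d+o(1),\qquad A_2=mm^\top+o(1).
$$

Moreover $\mu/2\le\|m\|\le7$ and $m^\top Sm/\sqrt d\to0$. Hence, almost surely,

$$
\rho(D_1,D_2)\le\frac{\|m\|^2}{\sqrt{\|m\|^4+1}}+o(1),
$$

which stays bounded away from $1$.
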